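# FastICA With Finite Samples: Sharp Local Rate and Fastest Nonlinearity for Many Regular Symmetric Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—With exact expectations, the FastICA algorithm converges at least quadratically. With a finite sample it converges only linearly. This paper determines the local rate to leading order, for $n$ sources and $N$ samples, when both $n$ and $N/n$ exceed a power of $\log N$. The sources are assumed to have known zero mean and to be regular odd functions of Gaussian variables, which covers all symmetric log-concave densities. The nonlinearities are smooth, odd, nondegenerate, and of polynomial growth. The rate is given by an explicit variational formula. To leading order, the symmetrical algorithm is never slower than the slowest one-unit algorithm, and for identically distributed sources with a common nonlinearity its contraction factor is smaller by $\sqrt2$. The formula is then minimized over the nonlinearities. The optimum is determined by the Stein kernels of the sources, whereas the best accuracy is known to be determined by their score functions.**

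***Index Terms*—Convergence rate, FastICA, finite sample, independent component analysis (ICA), random matrices, Stein kernel.**

## I. Introduction: FastICA and Its Speed

In independent component analysis (ICA), one observes $N$ independent copies of $\mathbf x=\mathbf A\mathbf s$. The invertible $n\times n$ matrix $\mathbf A$ is unknown, and the sources $s_1,\dots,s_n$ are independent with zero mean and unit variance. Write $\hat{\mathrm E}$ for the sample average. The mean is taken as known, and the data are whitened to vectors $\mathbf z$ with $\hat{\mathrm E}\{\mathbf z\mathbf z^T\}=\mathbf I$.

The FastICA algorithm [1], [2] looks for an orthogonal separating matrix $\mathbf W$ with rows $\mathbf w_i^T$. It updates the rows by

$$\bar{\mathbf w}_i=\hat{\mathrm E}\{\mathbf z\,g_i(\mathbf w_i^T\mathbf z)\}-\hat{\mathrm E}\{g_i'(\mathbf w_i^T\mathbf z)\}\,\mathbf w_i. \tag{1}$$

Usually the odd functions $g_i$ are all equal, but they may be adapted to the sources [3]. The *one-unit* algorithm iterates a single row and scales it to unit length. The *symmetrical* algorithm iterates all rows and replaces $\bar{\mathbf W}$ by its polar factor

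$$\mathcal P(\bar{\mathbf W})=(\bar{\mathbf W}\bar{\mathbf W}^T)^{-1/2}\bar{\mathbf W}. \tag{2}$$

The *rate of convergence* $\rho$ at a fixed point is the spectral radius of the linearized iteration. If $0<\rho<1$, the convergence is linear: from almost every nearby start, the $k$th root of the error at step $k$ tends to $\rho$.

Oja and Yuan [4] asked whether the rotation in (2) harms the speed of the one-unit algorithm. For exact expectations they showed that it does not: the convergence is still quadratic or cubic, so that $\rho=0$. See also [5]. They further remarked that the nonlinearity matters little for the speed, and that the score function, which is best for accuracy [3], [6], appears to bring no gain. They left aside the speed with a finite sample, while noting that it is equally important.

For a fixed number of sources, Wei proved that the sample algorithm has a fixed point near the true solution [7]. His thesis [8] studies its speed and criteria for choosing the nonlinearity. Ablin, Cardoso, and Gramfort [9] described the local behavior of FastICA as that of a quasi-Newton method. Thus neither linear convergence nor the use of speed to compare nonlinearities is new. To our knowledge, however, the rate has not been determined when the number of sources is large.

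This paper determines it under the regularity and symmetry conditions of Assumption 1, when $n$ and $N/n$ exceed a power of $\log N$. Only two numbers per source matter:

$$c_i=\mathrm E\{s_ig_i(s_i)-g_i'(s_i)\},\qquad v_i=\operatorname{Var}\{g_i'(s_i)\}. \tag{3}$$

For identically distributed sources and a common nonlinearity, the rates are asymptotically

$$\frac{\sqrt{2v}}{|c|}\sqrt{\frac nN}\quad\text{(symmetrical)},\qquad \frac{2\sqrt v}{|c|}\sqrt{\frac nN}\quad\text{(one-unit)}. \tag{4}$$

So in this case the rotation accelerates the iteration. The constant $\sqrt v/|c|$ is smallest when $g'$ is the Stein kernel of the source.

As in [4], the analysis is local. A global guarantee of fast convergence is not expected when $N$ is nearly linear in $n$, because low-degree polynomial algorithms need about $n^2$ samples [10].

The paper is arranged as follows. Section II states the main theorem and constructs the fixed point. Section III computes the rate. Section IV finds the fastest nonlinearities and gives examples, and Section V concludes.

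## II. The Fixed Point for General Nonlinearities

### A. Source Coordinates

Let $\hat{\mathbf C}=\hat{\mathrm E}\{\mathbf s\mathbf s^T\}$. Every whitening of $\mathbf x$ has the form $\mathbf Q\hat{\mathbf C}^{-1/2}\mathbf s$ with $\mathbf Q$ orthogonal. Passing to $\mathbf U=\mathbf W\mathbf Q$, as in [4], we may take $\mathbf z=\hat{\mathbf C}^{-1/2}\mathbf s$. Denote the right side of (1), evaluated at $\mathbf u$, by $\mathbf F_i(\mathbf u)$. Let $\mathbf F(\mathbf U)$ be the matrix with rows $\mathbf F_i(\mathbf u_i)^T$. The symmetrical algorithm is

$$\mathbf U\leftarrow\mathcal T(\mathbf U)=\mathcal P(\mathbf F(\mathbf U)).$$

Throughout, $\mathbf D$ denotes a diagonal matrix of signs. Each $\mathbf F_i$ is odd, and $\mathcal P(\mathbf D\mathbf M)=\mathbf D\mathcal P(\mathbf M)$. Hence replacing $g_i$ by $-g_i$ changes only the sign of row $i$, at every other step. We disregard these signs, as is customary, and take $c_i>0$ in all proofs.

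We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The unit coordinate vectors are $\mathbf e_i$.

### B. Main Result

*Assumption 1:* There is a constant $A_0\ge1$ such that, for all $i$:

a) $s_i=\varphi_i(\xi_i)$, where the $\xi_i$ are independent standard Gaussian variables, and $\varphi_i$ is odd and locally Lipschitz with $|\varphi_i'(x)|\le A_0(1+|x|)^{A_0}$;

b) $g_i$ is odd and of class $C^3$, and $g_i,g_i',g_i'',g_i'''$ are bounded in modulus by $A_0(1+|x|)^{A_0}$;

c) $|c_i|\ge1/A_0$ and $v_i\ge1/A_0$.

Condition a) holds for every symmetric log-concave density of unit variance. Indeed, its hazard rate on the positive axis is at least $1/\sqrt3$, so the quantile transform satisfies $\varphi'(x)\le\sqrt3(1+|x|)$. Skewed sources, binary sources, and power-law tails are excluded. Condition b) covers $x^3$, $x^5$, $\tanh x$, and $xe^{-x^2/2}$.

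Define

$$\rho_{\rm sym}=\frac1{\sqrt N}\,\inf_{\mathbf b}\,\max_i\,\frac1{|c_i|}\Big(b_i+v_i\sum_{k\ne i}\frac1{b_i+b_k}\Big), \tag{5}$$

where $\mathbf b\in\mathbb R^n$ ranges over the vectors with $b_i+b_k>0$ for all $i\ne k$. Define also

$$\rho_i=\frac{2}{|c_i|}\sqrt{\frac{(n-1)v_i}{N}}. \tag{6}$$

***Theorem 1:*** *Under Assumption 1, there is a constant $B_0$, depending only on $A_0$, with the following property. Suppose that $N\ge B_0$ and*

$$\epsilon:=(\log N)^{B_0}\Big(\frac nN+\frac1n\Big)^{1/6}\le\frac12 .$$

*Then, with probability at least $1-1/N$:*

1. *The symmetrical algorithm started at $\mathbf U=\mathbf I$ converges, up to row signs, to an attracting fixed point $\hat{\mathbf U}$. This point separates the sources in the sense that $\|\hat{\mathbf U}\hat{\mathbf C}^{-1/2}-\mathbf I\|\le(\log N)^{B_0}\sqrt{n/N}$.*
2. *The rate of convergence at $\hat{\mathbf U}$ lies between $(1-\epsilon)\rho_{\rm sym}$ and $(1+\epsilon)\rho_{\rm sym}$.*
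3. *For every $i$, the one-unit algorithm with nonlinearity $g_i$ has, up to sign, an attracting fixed point within $(\log N)^{B_0}\sqrt{n/N}$ of $\mathbf e_i$. Its rate lies between $(1-\epsilon)\rho_i$ and $(1+\epsilon)\rho_i$.*

The two formulas are compared in the following lemma, which also gives (4).

*Lemma 1:* We have

$$\frac1{\sqrt2}\min_i\rho_i\le\rho_{\rm sym}\le\max_i\rho_i .$$

If all $|c_i|$ are equal, then $\rho_{\rm sym}\le\max_i\rho_i/\sqrt2$.

*Proof:* Given $\mathbf b$, choose $i$ with $b_i$ largest. Then $b_i>0$, and the bracket in (5) is at least
$$b_i+\frac{(n-1)v_i}{2b_i}\ge\sqrt{2(n-1)v_i}.$$
This gives the lower bound.

For the upper bound, put $\lambda=\sqrt N\max_i\rho_i$ and $b_i=\lambda c_i/2$. The sum in (5) is at most $(n-1)/b_i$, so the bracket is at most $\lambda c_i$. If the $c_i$ are equal, the sum equals $(n-1)/(2b_i)$, and $\lambda$ may be divided by $\sqrt2$. ∎

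In particular, $\rho_{\rm sym}$ is of exact order $\sqrt{n/N}$. The proof of Theorem 1 occupies the rest of this section and the next.

### C. Estimates for a Single Row

Put

$$\ell=\log N,\qquad\gamma=n/N,\qquad\eta=(\gamma+1/n)^{1/6},\qquad\mu=(\gamma+N^{-1/2})^{1/2}.$$

The symbol $\tilde O(x)$ denotes a quantity of norm at most $\ell^Cx$, with $C$ depending only on $A_0$. The constant $B_0$ is chosen last, so that all quantities $\tilde O(\eta)$ are as small as needed. Note that $\sqrt\gamma$, $\mu$, and $\mu^2/\sqrt\gamma$ are all $O(\eta)$. An event is *negligible* if its probability is $O(N^{-5})$. We discard $O(N)$ such events in total.

We first make two truncations.

*Sources.* Clip the argument of each $\varphi_i$ to $[-\ell,\ell]$. This changes the sample only on a negligible event. It changes the variances of the sources, and the numbers $c_i$ and $v_i$, by $O(N^{-10})$, which is absorbed in all the error terms below. Now $\varphi_i$ is bounded by $K_0$ and is $K_0$-Lipschitz, where $1\le K_0=\tilde O(1)$.

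*Nonlinearities.* Multiply each $g_i$ by a smooth even cutoff that equals one on $[-L,L]$, where $L=6K_0\ell$. Then $g_i$ and its first three derivatives are bounded by some $K=\tilde O(1)$, $K\geq 1$. Lemma 4 will show that the iterates never meet this cutoff.

Fix

$$c_0=\frac1{2A_0},\qquad\Lambda=\frac{16KK_0}{c_0},\qquad\delta=2\Lambda\ell\sqrt\gamma=\tilde O(\sqrt\gamma). \tag{7}$$

Since the data are white, the Jacobian of $\mathbf F_i$ at $\mathbf u$ is $\mathbf H_i(\mathbf u)-\mathbf u\,\mathbf r_i(\mathbf u)^T$, where

$$\mathbf H_i(\mathbf u)=\hat{\mathrm E}\big\{[g_i'(\mathbf u^T\mathbf z)-\hat{\mathrm E}g_i'(\mathbf u^T\mathbf z)]\,\mathbf z\mathbf z^T\big\},\qquad\mathbf r_i(\mathbf u)=\hat{\mathrm E}\{g_i''(\mathbf u^T\mathbf z)\,\mathbf z\}.$$

Let $h_i=g_i'-\mathrm E\{g_i'(s_i)\}$, an even function. Let $\mathbf B_i$ be the symmetric matrix whose $(j,k)$ entry is $\hat{\mathrm E}\{h_i(s_i)s_js_k\}$ if $i,j,k$ are distinct, and zero otherwise. For a vector $\mathbf a$, put $[\mathbf a]_i=|a_i|+\mu|\mathbf a|$.

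*Lemma 2:* Outside a negligible event, $\hat{\mathbf C}-\mathbf I$ and all the $\mathbf B_i$ are $\tilde O(\sqrt\gamma)$. Moreover, for all $i$, all $\mathbf u$ with $|\mathbf u-\mathbf e_i|\le\delta$, and all $\mathbf a,\mathbf b$,

$$\mathbf F_i(\mathbf u)=c_i\mathbf e_i+\tilde O(\sqrt\gamma),\qquad\mathbf r_i(\mathbf u)=\mathrm E\{s_ig_i''(s_i)\}\mathbf e_i+\tilde O(\sqrt\gamma), \tag{8}$$

$$\mathbf a^T(\mathbf H_i(\mathbf u)-\mathbf B_i)\mathbf b=\tilde O([\mathbf a]_i[\mathbf b]_i). \tag{9}$$

*Proof:* We use Bernstein's inequality. If $\mathrm E|Y|^p\le p!\,\sigma^2R^{p-2}$ for all integers $p\ge2$, then
$$|\hat{\mathrm E}Y-\mathrm EY|\le C(\sigma\sqrt{t/N}+Rt/N)$$
with probability at least $1-2e^{-t}$.

The variables $Y$ below depend on at most three vectors in the unit ball, with Lipschitz constant $\tilde O(N^2)$. Take $t=n\ell^2$ and a union bound over an $N^{-10}$-net, which has $e^{O(n\ell)}$ points. Uniformly in these vectors, we obtain

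$$\hat{\mathrm E}Y-\mathrm EY=\tilde O(\sigma\sqrt\gamma+R\gamma). \tag{10}$$

For $|\mathbf a|\le1$, the variable $\mathbf a^T\mathbf s$ is sub-Gaussian with constant $K_0$. Thus (10) holds with $\sigma,R=\tilde O(1)$ for an $\tilde O(1)$-bounded function times at most two such linear forms.

This gives the bound on $\hat{\mathbf C}$. Hence $\mathbf u^T\mathbf z=s_i+\mathbf d^T\mathbf s$ with $\mathbf d=\tilde O(\sqrt\gamma)$. By (10), the averages in $\mathbf F_i$ and $\mathbf r_i$ are within $\tilde O(\sqrt\gamma)$ of the corresponding expectations. These are within $\tilde O(|\mathbf d|)$ of their values at $\mathbf d=\mathbf 0$. This proves (8).

Next, $\mathrm E\{h_i(s_i)\mathbf s\mathbf s^T\}$ is an $\tilde O(1)$ multiple of $\mathbf e_i\mathbf e_i^T$, and the sample average differs from it by $\tilde O(\sqrt\gamma)$. By Hoeffding's inequality, $\hat{\mathrm E}h_i(s_i)$ and $\hat{\mathrm E}\{h_i(s_i)s_j^2\}$, $j\ne i$, are $\tilde O(N^{-1/2})$. Therefore $\mathbf B_i=\tilde O(\sqrt\gamma)$, and

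$$\mathbf a^T\big(\hat{\mathrm E}\{h_i(s_i)\mathbf s\mathbf s^T\}-\mathbf B_i\big)\mathbf b=\tilde O([\mathbf a]_i[\mathbf b]_i). \tag{11}$$

Let $k_{\mathbf d}$ be the variable $g_i'(s_i+\mathbf d^T\mathbf s)-g_i'(s_i)$ minus its expectation. It is bounded by $4K$, and its $L^4$ norm is $\tilde O(\sqrt\gamma)$. For unit vectors $\mathbf a,\mathbf b$, the Cauchy–Schwarz inequality shows that (10) applies to $k_{\mathbf d}$ and to $k_{\mathbf d}\,(\mathbf a^T\mathbf s)(\mathbf b^T\mathbf s)$ with $\sigma=\tilde O(\sqrt\gamma)$ and $R=\tilde O(1)$. Their sampling errors are thus $\tilde O(\gamma)$. Taylor's formula gives

$$\mathrm E\{k_{\mathbf d}\,(\mathbf a^T\mathbf s)(\mathbf b^T\mathbf s)\}=\operatorname{Cov}\big(g_i''(s_i)\mathbf d^T\mathbf s,\ (\mathbf a^T\mathbf s)(\mathbf b^T\mathbf s)\big)+\tilde O(\gamma).$$

The covariance is always $\tilde O(\sqrt\gamma)$. It vanishes if $a_i=b_i=0$: the term containing $d_is_i$ vanishes by independence, and the others by the symmetry of the sources. By bilinearity,

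$$\mathbf a^T\hat{\mathrm E}\{k_{\mathbf d}\,\mathbf s\mathbf s^T\}\mathbf b=\tilde O([\mathbf a]_i[\mathbf b]_i). \tag{12}$$

Finally,

$$\hat{\mathbf C}^{1/2}\mathbf H_i(\mathbf u)\hat{\mathbf C}^{1/2}=\hat{\mathrm E}\{(h_i(s_i)+k_{\mathbf d})\mathbf s\mathbf s^T\}-\hat{\mathrm E}\{h_i(s_i)+k_{\mathbf d}\}\,\hat{\mathbf C},$$

and the last term is $\tilde O(\mu^2)$. We also have $[\hat{\mathbf C}^{-1/2}\mathbf a]_i=\tilde O([\mathbf a]_i)$ and $\hat{\mathbf C}^{-1/2}\mathbf B_i\hat{\mathbf C}^{-1/2}=\mathbf B_i+\tilde O(\gamma)$. Now (11) and (12) give (9). ∎

Let $\mathcal G$ be the event on which the conclusions of Lemma 2 hold. Take unit vectors $\mathbf u,\mathbf u'$ within $\delta$ of $\mathbf e_i$. Their difference is orthogonal to their midpoint, so its $i$th element has modulus at most $\delta|\mathbf u-\mathbf u'|$. Integrating the Jacobian along the segment between them, we get on $\mathcal G$

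$$|\mathbf F_i(\mathbf u)-\mathbf F_i(\mathbf u')|\le\tilde O(\mu)|\mathbf u-\mathbf u'|\le\frac{c_0}2|\mathbf u-\mathbf u'|. \tag{13}$$

### D. Existence of the Fixed Point

If two square matrices have smallest singular values at least $c_0$, then by [11]

$$\|\mathcal P(\mathbf M)-\mathcal P(\mathbf M')\|\le\|\mathbf M-\mathbf M'\|/c_0, \tag{14}$$

and the same holds in the Frobenius norm. By (13), $\mathcal T$ is therefore a contraction as long as $\mathbf F(\mathbf U)$ stays well conditioned.

The row estimates do not ensure this when $N\ll n^2$, because $n$ small rows can form a matrix of large norm. We use concentration and the sign symmetry instead. Let $\boldsymbol\Xi$ be the $n\times N$ Gaussian matrix that generates the sample. Call an event *invariant* if it is preserved by all the maps $\boldsymbol\Xi\mapsto\mathbf D\boldsymbol\Xi$. The event $\mathcal G$ is invariant because the $\varphi_i$ and $g_i$ are odd. From now on, Lipschitz constants refer to Frobenius norms, and $\operatorname{off}\mathbf M$ is the off-diagonal part of $\mathbf M$.

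*Lemma 3:* Let $\boldsymbol\Phi$ be a $\beta$-Lipschitz map from an invariant event $\mathcal A$ to the $n\times n$ matrices, with $\boldsymbol\Phi(\mathbf D\boldsymbol\Xi)=\mathbf D\boldsymbol\Phi(\boldsymbol\Xi)\mathbf D$. Then $\|\operatorname{off}\boldsymbol\Phi\|\le\beta\ell\sqrt n$ on $\mathcal A$, outside a negligible event.

*Proof:* Extend $\boldsymbol\Phi$ to the whole space by Kirszbraun's theorem. Then replace it by the average of $\mathbf D\boldsymbol\Phi(\mathbf D\boldsymbol\Xi)\mathbf D$ over all $\mathbf D$. This keeps the Lipschitz bound and the values on $\mathcal A$. The expectation now commutes with every $\mathbf D$, so it is diagonal.

For unit vectors $\mathbf a,\mathbf b$, Gaussian concentration [12] shows that $\mathbf a^T(\operatorname{off}\boldsymbol\Phi)\mathbf b$ exceeds $\beta\ell\sqrt n/2$ with probability at most $e^{-n\ell^2/8}$. The spectral norm is at most twice the maximum of this form over a $1/4$-net of the sphere. There is such a net with at most $9^n$ points, and a union bound finishes the proof. ∎

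*Lemma 4:* Outside a negligible event, the iterates $\mathbf U_k=\mathcal T^k(\mathbf I)$ converge to a fixed point $\hat{\mathbf U}$ with $\|\hat{\mathbf U}-\mathbf I\|\le\delta$. At this point,

$$\mathbf F(\hat{\mathbf U})=\boldsymbol\Sigma\hat{\mathbf U},\qquad\boldsymbol\Sigma=\boldsymbol\Sigma^T=\operatorname{diag}(c_i)+\tilde O(\sqrt\gamma). \tag{15}$$

Likewise, the one-unit iterates started at $\mathbf e_i$ converge to a fixed point within $\delta$ of $\mathbf e_i$. At all these iterates and their limits, the outputs $\mathbf u_i^T\mathbf z$ are less than $L$ in modulus on the whole sample.

*Proof:* Let $\mathbf S$ and $\mathbf Z$ be the $n\times N$ matrices of the samples of $\mathbf s$ and $\mathbf z$. Clipping singular values at a fixed level is a projection onto a convex set, so it is 1-Lipschitz. On $\mathcal G$, the matrix $\mathbf Z$ is obtained by clipping $2\mathbf S$ at $\sqrt N$. It is thus a $2K_0$-Lipschitz function of $\boldsymbol\Xi$. Also $\|\mathbf Z\|=\sqrt N$, and its columns have norm at most $2K_0\sqrt n$.

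Replacing $\boldsymbol\Xi$ by $\mathbf D\boldsymbol\Xi$ replaces $\mathbf Z$ by $\mathbf D\mathbf Z$, and conjugates $\mathbf U_k$ and $\mathbf F(\mathbf U_k)$ by $\mathbf D$.

We construct decreasing invariant events $\mathcal G_k$, each differing from the previous one by a negligible event, on which

$$\|\mathbf U_k-\mathbf I\|\le\delta/2,\qquad\mathbf U_k\text{ is }(\Lambda/\sqrt N)\text{-Lipschitz in }\boldsymbol\Xi. \tag{16}$$

For $k=0$, take $\mathcal G_0=\mathcal G$. Steps 1–3 pass from $k$ to $k+1$.

*Step 1: The outputs.* The matrix $\mathbf Y=\mathbf U_k\mathbf Z$ is $(\Lambda+2K_0)$-Lipschitz. A single entry $Y_{it}$ has Lipschitz constant at most $2K_0\Lambda\sqrt\gamma+2K_0\le3K_0$, and it changes sign with row $i$ of $\boldsymbol\Xi$. Extend it to the whole space and antisymmetrize, so that its mean is zero. By Gaussian concentration, outside a negligible event,

$$\max_{i,t}|Y_{it}|\le3K_0\ell=L/2. \tag{17}$$

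*Step 2: The nonlinear outputs.* Let $\boldsymbol\Gamma$ have entries $g_i(Y_{it})$. Let $\tilde{\boldsymbol\Gamma}$ be $\boldsymbol\Gamma$ with its singular values clipped at $2K\sqrt N$. The matrix $\boldsymbol\Phi=\tilde{\boldsymbol\Gamma}\tilde{\boldsymbol\Gamma}^T/N$ satisfies the hypotheses of Lemma 3 with $\beta=\tilde O(N^{-1/2})$. Thus $\operatorname{off}\boldsymbol\Phi=\tilde O(\sqrt\gamma)$.

The diagonal entries of $\boldsymbol\Phi$ are at most $K^2$, because $\tilde{\boldsymbol\Gamma}\tilde{\boldsymbol\Gamma}^T\preceq\boldsymbol\Gamma\boldsymbol\Gamma^T$. So $\|\boldsymbol\Phi\|\le2K^2$, which means that nothing was clipped:

$$\|\boldsymbol\Gamma\|\le2K\sqrt N. \tag{18}$$

Let $\mathcal G_k'$ be the invariant subset of $\mathcal G_k$ on which (17) and (18) hold.

*Step 3: The update.* We have

$$\mathbf F(\mathbf U_k)=\boldsymbol\Gamma\mathbf Z^T/N-\operatorname{diag}\big(\hat{\mathrm E}g_i'(\mathbf u_i^T\mathbf z)\big)\mathbf U_k.$$

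Compare two samples $\boldsymbol\Xi,\boldsymbol\Xi'\in\mathcal G_k'$. First change $\mathbf Z$ to $\mathbf Z'$ while keeping $\mathbf U_k$ fixed, and let $\boldsymbol\Gamma^\circ$ be the resulting value of $\boldsymbol\Gamma$. The first term changes by

$$\big[\boldsymbol\Gamma(\mathbf Z-\mathbf Z')^T+(\boldsymbol\Gamma-\boldsymbol\Gamma^\circ)\mathbf Z'^T\big]/N.$$

By (18), this has Frobenius norm at most $3K\|\mathbf Z-\mathbf Z'\|_F/\sqrt N$. The second term changes by at most $K\|\mathbf Z-\mathbf Z'\|_F/\sqrt N$.

Then change $\mathbf U_k$ to $\mathbf U_k'$, using (13) and (16). Altogether, $\mathbf F(\mathbf U_k)$ has Lipschitz constant at most

$$(8KK_0+c_0\Lambda/2)/\sqrt N=c_0\Lambda/\sqrt N.$$

Lemma 3 now gives, outside a negligible event,

$$\|\operatorname{off}\mathbf F(\mathbf U_k)\|\le c_0\Lambda\ell\sqrt\gamma=c_0\delta/2. \tag{19}$$

Let $\mathcal G_{k+1}$ be the subset of $\mathcal G_k'$ on which (19) holds. By (8), the diagonal entries of $\mathbf F(\mathbf U_k)$ are at least $3c_0/2$. Its smallest singular value is therefore at least $5c_0/4$. The polar factor of its diagonal part is $\mathbf I$, so (14) gives both claims in (16) for $k+1$.

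*Step 4: The limit.* Carry out these steps for $k\le k_0=\lceil5\ell\rceil$. By (13) and (14), successive differences are at least halved. Hence

$$\|\mathbf U_{k_0+1}-\mathbf U_{k_0}\|_F\le2^{-k_0}\cdot2\sqrt n\le N^{-2}.$$

Consider the orthogonal matrices within Frobenius distance $2N^{-2}$ of $\mathbf U_{k_0}$. On this set, $\|\mathbf U-\mathbf I\|\le\delta$, the outputs are less than $L$ in modulus, and the singular values of $\mathbf F(\mathbf U)$ are at least $c_0$. Thus $\mathcal T$ contracts distances by the factor $1/2$ and maps the set into itself. This gives the limit $\hat{\mathbf U}$. Equation (15) follows from the polar decomposition together with (8), (13), and (19).

*Step 5: One unit.* By (8) and (13), the one-unit map contracts distances by $1/2$ on the spherical cap $|\mathbf u-\mathbf e_i|\le\delta$. By (19) with $k=0$, it moves $\mathbf e_i$ by at most $\delta/2$. On $\mathcal G_1$ it therefore maps the cap into itself, and its iterates converge.

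For a single row, (18) holds trivially. The comparison in Step 3 then shows by induction that these iterates are $(\Lambda/\sqrt N)$-Lipschitz on $\mathcal G_1$. Step 1 bounds their outputs by $L/2$ for $k\le k_0$, and all later iterates are within $2N^{-2}$ of iterate $k_0$. ∎

The cutoff therefore affects neither these iterates nor a neighborhood of their limits. Together with $\hat{\mathbf C}-\mathbf I=\tilde O(\sqrt\gamma)$, this proves the existence and distance claims of Theorem 1 for the original nonlinearities.

## III. The Rate of Convergence

### A. Linearization at the Fixed Point

Put $c_{ij}=c_i+c_j$. Let $\boldsymbol\Omega$ be an antisymmetric matrix with rows $\boldsymbol\omega_i^T$, and use the coordinates $\sqrt{c_{ij}}\,\Omega_{ij}$, $i<j$. Let $\mathbf X$ be the matrix of the quadratic form $\sum_i\boldsymbol\omega_i^T\mathbf B_i\boldsymbol\omega_i$ in these coordinates. It is indexed by unordered pairs, and its only nonzero entries are

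$$X_{\{i,j\},\{i,k\}}=\pm\frac{\hat{\mathrm E}\{h_i(s_i)s_js_k\}}{\sqrt{c_{ij}c_{ik}}},\qquad i,j,k\text{ distinct}, \tag{20}$$

with deterministic signs.

*Lemma 5:* The linearization of $\mathcal T$ at $\hat{\mathbf U}$ has real eigenvalues. Its spectral radius is

$$\rho=(1+\tilde O(\sqrt\gamma))\|\mathbf X\|+\tilde O(\mu^2).$$

*Proof:* Let $\mathcal T$ send $(\mathbf I+\boldsymbol\Omega)\hat{\mathbf U}$ to $(\mathbf I+\boldsymbol\Omega')\hat{\mathbf U}$, to first order. Write $\mathbf G\hat{\mathbf U}$ for the first-order change of $\mathbf F$. Differentiating the polar decomposition shows that $\mathbf G-\boldsymbol\Sigma\boldsymbol\Omega'$ is symmetric. Therefore

$$\boldsymbol\Sigma\boldsymbol\Omega'+\boldsymbol\Omega'\boldsymbol\Sigma=\mathbf G-\mathbf G^T.$$

Row $i$ of $\mathbf G$ is $\boldsymbol\omega_i^T\hat{\mathbf U}\mathbf H_i(\hat{\mathbf u}_i)\hat{\mathbf U}^T$, plus a multiple of $\mathbf e_i^T$ that comes from $\mathbf r_i$. The latter cancels in $\mathbf G-\mathbf G^T$. Pairing with an antisymmetric matrix $\boldsymbol\Theta$, with rows $\boldsymbol\theta_i^T$, gives

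$$\operatorname{tr}(\boldsymbol\Theta^T\boldsymbol\Sigma\boldsymbol\Omega')=\sum_i\boldsymbol\theta_i^T\hat{\mathbf U}\mathbf H_i(\hat{\mathbf u}_i)\hat{\mathbf U}^T\boldsymbol\omega_i .$$

The left side is an inner product of $\boldsymbol\Theta$ and $\boldsymbol\Omega'$, and the right side is symmetric in $\boldsymbol\Theta$ and $\boldsymbol\Omega$. So the linearization is self-adjoint for this inner product, and

$$\rho=\max_{\boldsymbol\Omega\ne\mathbf 0}\frac{\big|\sum_i\boldsymbol\omega_i^T\hat{\mathbf U}\mathbf H_i(\hat{\mathbf u}_i)\hat{\mathbf U}^T\boldsymbol\omega_i\big|}{\operatorname{tr}(\boldsymbol\Omega^T\boldsymbol\Sigma\boldsymbol\Omega)} .$$

Since $\Omega_{ii}=0$ and $\|\hat{\mathbf U}-\mathbf I\|\le\delta$, we have $[\hat{\mathbf U}^T\boldsymbol\omega_i]_i=\tilde O(\mu)|\boldsymbol\omega_i|$. By Lemma 2, the sum in the numerator is
$$\sum_i\boldsymbol\omega_i^T\mathbf B_i\boldsymbol\omega_i+\tilde O(\mu^2)\|\boldsymbol\Omega\|_F^2.$$
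By (15), the denominator is $(1+\tilde O(\sqrt\gamma))\sum_{i<j}c_{ij}\Omega_{ij}^2$. The lemma follows. ∎

### B. Norm of the Random Matrix

We need the following known result. It combines the universality theorem [13, Theorem 2.5], the two-sided Gaussian bound [14, Corollary 2.3], and Lehner's formula [15], in the form given in [14, (1.6)].

*Let $\mathbf X$ be a sum of independent, centered, symmetric $d\times d$ random matrices, each of norm at most $R$. Let $\sigma^2=\|\mathrm E\mathbf X^2\|$, and let $\nu^2$ be the norm of the covariance matrix of the entries of $\mathbf X$. Put*

$$\lambda_0=\inf_{\mathbf M\succ0}\lambda_{\max}\big(\mathbf M^{-1}+\mathrm E\{\mathbf X\mathbf M\mathbf X\}\big). \tag{21}$$

*Then, with a universal constant $C$ and with probability at least $1-(d+1)e^{-t}$,*

$$\big|\|\mathbf X\|-\lambda_0\big|\le C\big[\sqrt{\nu\sigma}\,(\log d)^{3/4}+\nu t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\big]. \tag{22}$$

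*Lemma 6:* Outside a negligible event, the matrix (20) satisfies $\|\mathbf X\|=(1+\tilde O(\eta))\rho_{\rm sym}$. For each $i$, outside a negligible event, $\|\mathbf B_i\|=(1+\tilde O(\eta))c_i\rho_i$.

*Proof:* The variables $h_i(s_i)s_js_k$, indexed by $i$ and a pair $\{j,k\}$ not containing $i$, have mean zero and variance $v_i$. They are also uncorrelated. If the pairs differ, the product of two of them is odd in some source. If the pairs agree and the first indices differ, independence and $\mathrm Eh_i(s_i)=0$ apply.

Hence the entries of $\mathbf X$ above the diagonal are uncorrelated, and the entry (20) has variance $v_i/(Nc_{ij}c_{ik})$. It follows that $\sigma=O(\sqrt\gamma)$ and $\nu=O(N^{-1/2})$. A single sample contributes a matrix of norm $\tilde O(n/N)$ to each $\mathbf B_i$, and hence to $\mathbf X$. So $R=\tilde O(\gamma)$. With $t=\ell^2$, the right side of (22) is

$$\sqrt\gamma\;\tilde O(n^{-1/4}+\gamma^{1/6})=\tilde O(\eta\sqrt\gamma).$$

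It remains to evaluate (21). The objective is convex in $\mathbf M$. Because the entries of $\mathbf X$ are uncorrelated, it is unchanged when $\mathbf M$ is conjugated by a diagonal matrix of signs. By averaging, we may take $\mathbf M$ diagonal, and then $\mathrm E\{\mathbf X\mathbf M\mathbf X\}$ is diagonal too.

Write the diagonal entries of $\mathbf M$ as $\sqrt N\,c_{ij}m_{ij}$, with $m_{ij}=m_{ji}>0$. Then $\sqrt N\lambda_0$ is the infimum of the numbers $\lambda$ for which the system

$$\frac1{m_{ij}}+v_i\sum_{k\ne i,j}m_{ik}+v_j\sum_{k\ne i,j}m_{jk}\le\lambda(c_i+c_j),\qquad i\ne j, \tag{23}$$

has a solution. Compare it with the system

$$\frac1{m_{ij}}+v_i\sum_{k\ne i}m_{ik}+v_j\sum_{k\ne j}m_{jk}\le\lambda(c_i+c_j),\qquad i\ne j. \tag{24}$$

Every solution of (24) solves (23). Conversely, if $m_{ij}$ solves (23), then $\min(m_{ij},1)$ solves (24) with $\lambda$ increased by $O(1)$. The two infima thus differ by $O(1)$.

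Given a solution of (24), put $b_i=\lambda c_i-v_i\sum_{k\ne i}m_{ik}$. Then $b_i+b_j\ge1/m_{ij}>0$, and consequently

$$b_i+v_i\sum_{k\ne i}\frac1{b_i+b_k}\le\lambda c_i\qquad\text{for all }i. \tag{25}$$

Conversely, (25) gives (24) with $m_{ij}=1/(b_i+b_j)$. The infimum for (24) is therefore $\sqrt N\rho_{\rm sym}$, and $\lambda_0=\rho_{\rm sym}+O(N^{-1/2})$. Since $\rho_{\rm sym}$ is of order $\sqrt\gamma$, the first claim follows.

The same bounds on $\sigma$, $\nu$, and $R$ hold for $\mathbf B_i$ with its zero row and column removed. Its off-diagonal entries all have variance $v_i/N$. Averaging also over permutations reduces (21) to scalar matrices $\mathbf M$, and gives $\lambda_0=2\sqrt{(n-2)v_i/N}$. ∎

### C. Proof of Theorem 1

Lemmas 5 and 6 give $\rho=(1+\tilde O(\eta))\rho_{\rm sym}$, because $\mu^2/\sqrt\gamma=O(\eta)$. This is part 2. In particular $\rho<1$, so $\hat{\mathbf U}$ is attracting, and Lemma 4 completes part 1.

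Let $\hat{\mathbf u}$ be the one-unit fixed point near $\mathbf e_i$. The linearization there is the compression of $\mathbf H_i(\hat{\mathbf u})/|\mathbf F_i(\hat{\mathbf u})|$ to $\hat{\mathbf u}^\perp$. Unit vectors in this subspace have $i$th element at most $\delta$ in modulus, and a rotation within $\delta$ of the identity carries the subspace to $\mathbf e_i^\perp$. By Lemma 2, the rate is

$$\frac{\|\mathbf B_i\|+\tilde O(\mu^2)}{c_i+\tilde O(\sqrt\gamma)}.$$

By Lemma 6, this equals $(1+\tilde O(\eta))\rho_i$, which proves part 3. ∎

*Remark:* The factor $\sqrt2$ in (4) has a simple interpretation. Rows $i$ and $j$ each propose a correction to the same rotation angle, and the normalization (2) averages the two proposals. Their sampling errors are uncorrelated to leading order, so the variance is halved.

## IV. The Fastest Nonlinearity

### A. Stein Kernels

A *Stein kernel* [16] of a source $s$ is a function $\tau$ such that

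$$\mathrm E\{sf(s)\}=\mathrm E\{\tau(s)f'(s)\} \tag{26}$$

for all $C^1$ functions $f$ whose derivative has polynomial growth. If $s$ has a density $p$ that is positive on an interval and zero outside it, then $\tau(x)=p(x)^{-1}\int_x^\infty tp(t)\,dt$.

Under Assumption 1a), an even, square-integrable Stein kernel always exists. Gaussian integration by parts shows that one may take

$$\tau(s)=\mathrm E\{\psi(\xi)\varphi'(\xi)\mid s\},\qquad\psi(x)=e^{x^2/2}\int_x^\infty\varphi(t)e^{-t^2/2}\,dt.$$

Taking $f(x)=x$ in (26) gives $\mathrm E\tau(s)=1$. The standard deviation $\Delta$ of $\tau(s)$ is called the *Stein discrepancy* [17]. It vanishes only for a Gaussian source.

### B. The Optimal Rate

Call $g_i$ *admissible* if it satisfies Assumption 1b) with some constant and $c_i\ne0$.

***Theorem 2:*** *Let the sources be non-Gaussian and satisfy Assumption 1a). Number them so that $\Delta_1\le\dots\le\Delta_n$.*

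1. *The infimum of $\sqrt{v_i}/|c_i|$ over admissible $g_i$ is $1/\Delta_i$. An admissible $g_i$ attains it if and only if $g_i'(s_i)$ is almost surely an affine function of $\tau_i(s_i)$.*
2. *The infimum of $\rho_{\rm sym}$ over admissible $g_1,\dots,g_n$ is*

$$\rho_{\rm opt}=\Big(\frac2N\,\max_{2\le k\le n}\frac{k(k-1)}{\Delta_1^2+\dots+\Delta_k^2}\Big)^{1/2}. \tag{27}$$

*Proof:* By (26), $c_i=\operatorname{Cov}(\tau_i(s_i),g_i'(s_i))$. The Cauchy–Schwarz inequality gives $c_i^2\le\Delta_i^2v_i$, with the stated case of equality. The even function $\tau_i$ can be approximated in mean square by even smooth functions of compact support. Their odd antiderivatives are admissible and approach equality. This proves part 1.

For the lower bound in part 2, let $\lambda$ and $\mathbf b$ satisfy (25). Write $q_i=\sum_{k\ne i}1/(b_i+b_k)$. If $b_i>0$, then $\lambda c_i\ge2\sqrt{b_iv_iq_i}$, and part 1 gives

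$$\frac{\lambda^2\Delta_i^2}4\ge\sum_{k\ne i}\frac{b_i}{b_i+b_k}. \tag{28}$$

Take an index set $I$, and sum (28) over those $i\in I$ for which $b_i>0$. All terms are positive. Each pair $\{i,k\}\subset I$ contributes at least one. Indeed, if $b_i,b_k>0$, its two fractions add up to one. If $b_k\le0$, then $b_i>0$ and $b_i/(b_i+b_k)\ge1$. Therefore

$$\lambda^2\sum_{i\in I}\Delta_i^2\ge2|I|(|I|-1),$$

which shows that $\rho_{\rm sym}\ge\rho_{\rm opt}$.

For the converse, take $\lambda>\sqrt N\rho_{\rm opt}$ and put $r_i=\lambda^2\Delta_i^2/4$. Then $\sum_{i\in I}r_i>\binom{|I|}2$ for every nonempty $I$. On the orthant $\mathbf x\ge\mathbf 0$, consider

$$\Psi(\mathbf x)=\sum_ir_ix_i+\sum_{i<k}\log(e^{-x_i}+e^{-x_k}).$$

With $I_t=\{i:x_i>t\}$, we have

$$\Psi(\mathbf x)\ge\sum_ir_ix_i-\sum_{i<k}\min(x_i,x_k)=\int_0^\infty\Big[\sum_{i\in I_t}r_i-\binom{|I_t|}2\Big]dt .$$

This tends to infinity with $\max_ix_i$, so $\Psi$ has a minimizer. All its partial derivatives are nonnegative there. This says that $b_i=e^{-x_i}$ satisfies (28) for every $i$.

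Given $\theta>0$, choose $g_i$ with $v_i\le(1+\theta)c_i^2/\Delta_i^2$, and scale it so that $c_i=2b_i/\lambda$. By (28), $v_iq_i\le(1+\theta)b_i$. Hence $b_i+v_iq_i\le(1+\theta/2)\lambda c_i$, that is,
$$\rho_{\rm sym}\le(1+\theta/2)\lambda/\sqrt N.$$
Letting $\theta\to0$ and $\lambda\to\sqrt N\rho_{\rm opt}$ completes the proof. ∎

The subset inequalities in this proof have the form of Landau's conditions for tournament scores [18]. The minimization of $\Psi$ adapts Zermelo's argument for paired comparisons [19].

*Remark:* Theorem 2 concerns formulas (5) and (6). Under the hypotheses of Theorem 1, it shows that the actual rate of the symmetrical algorithm is at least $(1-\epsilon)\rho_{\rm opt}$, with probability at least $1-1/N$.

For identically distributed sources, $\rho_{\rm opt}=\sqrt{2(n-1)/N}/\Delta$. A single nearly optimal $g$ then satisfies Assumption 1 for all $n$, so the actual algorithm comes arbitrarily close to this bound. For unequal sources, the same conclusion requires the chosen $g_i$ to satisfy Assumption 1 with a common constant.

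### C. Some Typical Sources

Take identically distributed sources and a common nonlinearity. By (4), the symmetrical rate is asymptotically $\sqrt{n/N}$ times the constant $\sqrt{2v}/|c|$. The table gives this constant, evaluated from (3).

| Source | $g=x^3$ | $g=x^5$ | Score function | Infimum $\sqrt2/\Delta$ |
|---|---|---|---|---|
| Uniform | 3.16 | 3.30 | not admissible | 3.16 |
| Laplace | 3.16 | 5.87 | not admissible | 2.83 |
| Logistic | 6.32 | 9.69 | 7.18 | 6.19 |

*Kurtosis.* For $g(x)=x^3$ and a source with kurtosis $\kappa=\mathrm Es^4-3$, the constant is $3\sqrt{2(\kappa+2)}/|\kappa|$. By Theorem 2, this choice is the fastest exactly when $\tau$ is quadratic. An example is the uniform density, for which $\tau(x)=(3-x^2)/2$.

*Laplace sources.* Here $\tau(x)=1/2+|x|/\sqrt2$ and $\Delta=1/2$. The infimum is approached by smooth versions of $x|x|$. The score is proportional to $\operatorname{sign}x$. For its usual approximation $\tanh(ax)$, we have $c\to-1/\sqrt2$ and $v\sim2\sqrt2\,a/3$ as $a\to\infty$. The constant thus grows like $\sqrt a$ as the score is approached.

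*Logistic sources.* The score is a scaled hyperbolic tangent, and its constant is $\sqrt{2/5}/(1-9/\pi^2)$. This exceeds the constant $\sqrt{40}$ of the cubic. So even an exact, smooth score can be slower than kurtosis.

## V. Conclusion

The local rate of finite-sample FastICA was determined to leading order for regular symmetric sources and smooth nonlinearities, when $n$ and $N/n$ exceed a power of $\log N$. The convergence is linear, with a rate of order $\sqrt{n/N}$ given by (5).

In this setting, the two questions on speed raised in [4] have quantitative answers. To leading order, symmetrical normalization never makes the algorithm slower than its slowest unit, and it gains a factor $\sqrt2$ for identically distributed sources with a common nonlinearity. The nonlinearity enters only through $c_i$ and $v_i$, and the best rate is set by the Stein discrepancies of the sources.

Skewed sources, the regime in which $N$ is proportional to $n$, and the time needed to reach the neighborhood of the solution are not covered here.
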